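# Statistical Destriping of Isotropic Scenes With Bounded Potentials

Claude

*Autonomous unpublished manuscript*

***Abstract*—The gains of a pushbroom instrument can be estimated from one image by minimizing a potential of the differences between neighboring pixels. Bounded potentials ignore strong edges, but their known consistency rests on the unimodality of these differences. We ask whether isotropy of the scene can replace that assumption. For pairwise criteria it cannot: on any finite neighborhood, fixed sublinear potentials are inconsistent for some isotropic scene. It can if the signed square roots of the potential are multiplied along the two diagonals of each 2 × 2 block. Invariance of the blocks under a quarter turn then makes the contrast function unimodal. Consider the Geman–McClure potential with any threshold, gains within known bounds, and a finitely dependent isotropic scene. A number of rows logarithmic in the number of detectors ensures, with high probability, that the new criterion has a single stationary point, and the error on all adjacent gain ratios is bounded explicitly. On independent Gaussian blocks of random variance, the asymptotic variance is at most six times that of the pairwise Geman–McClure estimator, and this constant is sharp.**

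***Index Terms*—Calibration, destriping, gain estimation, isotropy, nonconvex criteria, robust estimation.**

## I. Introduction

PUSHBROOM instruments record each image column with a separate detector, so unequal gains appear as stripes. Moment matching [1] equalizes the column statistics, and therefore mistakes part of the landscape for stripes. Carfantan and Idier [2] obtained more accurate gains by minimizing a potential $\phi$ of the corrected cross-track differences. Their method was later extended to affine detectors [3]. The best results of [2] come from the bounded Geman–McClure potential [4], for which a strong edge has almost no influence.

Two difficulties come with this choice. The criterion may have several local minima, and the consistency proof of [2] requires the pixel differences to have an even and unimodal density. Evenness follows from a symmetry of the scene, whereas unimodality has to be postulated. Yet a larger symmetry is a natural model, because the ground is unrelated to the heading of the satellite. This suggests our question: *is isotropy of the scene enough to destripe it with a bounded potential?*

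The closest results concern robust location estimation. Freedman and Diaconis [5] showed that a nonconvex loss can be inconsistent for an even multimodal law. Mizera [6] proved their conjecture that, for suitable losses, consistency at even laws returns when the threshold is a large enough multiple of a robust scale estimate. This remedy gives up the small thresholds that single out the quiet parts of an image. For nonconvex robust regression, Loh [7] controls the stationary points near the true parameter. Mei, Bai, and Montanari [8] prove that the stationary point is unique, but they assume that the one-dimensional contrast is unimodal. None of these results uses the planar geometry of an image.

In this paper, we show that the answer is negative for pairwise criteria, and positive for an equally simple criterion on $2\times2$ blocks. The latter requires neither unimodality nor a lower limit on the threshold.

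Some ingredients are borrowed. The two diagonal differences form the Roberts cross [9]. Products of residual signs underlie univariate simplicial depth [10] and its simplified versions [11], where expectations factorize by independence. Our two factors may be strongly dependent, and the factorization comes from a rotation. Along-track differences, which drop out of the criterion of [2], also serve in variational destriping, as a fidelity term [12].

Section II states the problem and proves the negative result. The new estimator is defined in Section III. Section IV establishes its consistency and the uniqueness of its stationary point. Its precision is compared with that of pairwise estimators in Section V.

## II. Problem Statement

### A. Detector and Scene Models

We adopt the linear detectors of [2] and take logarithms throughout. The data are
$$y_{r,c}=x_{r,c}+\widetilde g_c,\qquad 1\le r\le R,\quad 1\le c\le C,$$
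where $C\ge2$, the scene $x$ is random, and the true log-gains $\widetilde{\boldsymbol g}$ lie in a known box $\mathcal G=[-b,b]^C$. For a candidate $\boldsymbol g\in\mathcal G$, let
$$z_{r,c}=y_{r,c}-g_c,\qquad e_c=\widetilde g_c-g_c,\qquad t_c=e_c-e_{c+1}.$$
Thus $z$ is the corrected image, and $t_c\in[-4b,4b]$ is the stripe left between columns $c$ and $c+1$. As in [2], consistency means that every $t_c$ tends to zero when $R\to\infty$. The quantity $\max_c|t_c|$ is the logarithmic version of the visual error index of [2].

*Definition 1:* A *potential* is a continuous even function $\phi$, strictly increasing on $[0,\infty)$, with $\phi(0)=0$.

The potentials studied in [2] are $u^2$, $|u|$, $\sqrt{s^2+u^2}-s$, and the Geman–McClure function
$$\phi_{\rm GM}(u)=\frac{u^2}{s^2+u^2},\qquad s>0.$$

*Definition 2:* A scene is *isotropic* if it is the restriction to the integer grid of a random field on $\mathbb R^2$ whose law is invariant under translations and rotations. It is *finitely dependent* if its restrictions to any two sets farther apart than some fixed distance are independent.

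Isotropy does not imply unimodality. For instance, a ramp of fixed slope and uniformly random direction produces differences with an arcsine law.

We shall use the uniform ergodic theorem [13]. Let $(W_r)$ be stationary and ergodic, let $f(t,w)$ be continuous in $t$ on a compact metric space, and let $\mathrm E\sup_t|f(t,W_1)|<\infty$. Then the averages of $f(t,W_r)$ converge to $\mathrm Ef(t,W_1)$ uniformly in $t$, almost surely.

### B. Failure of Pairwise Criteria

Let $\mathcal N$ be a finite nonempty set of integer offsets $k=(k_1,k_2)$ with $1\le k_2<C$. A *pairwise criterion* has the form
$$J_{\rm pair}(\boldsymbol g)=\sum_{k\in\mathcal N}\sum_{r,c}\phi_k(z_{r,c}-z_{r+k_1,c+k_2})+\lambda\sum_c g_c^2, \tag{1}$$
where $\lambda\ge0$ and the inner sum covers the pairs inside the image. The criterion of [2] is the case $\mathcal N=\{(0,1)\}$. If the influence $\phi_k'(u)$ of an edge vanishes as its height $u$ grows, then $\phi_k(u)=o(|u|)$.

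*Proposition 1:* Let $\eta>0$, and let each $\phi_k$ be a potential with $\phi_k(u)=o(|u|)$ at infinity. There is a bounded, isotropic, finitely dependent scene with the following property. For every $\lambda\ge0$ and all true gains with $\max_c|\widetilde g_c|\le b-\eta$, any minimizers of (1) over $\mathcal G$ satisfy
$$\liminf_{R\to\infty}\ \max_c|t_c|>0\quad\text{almost surely.}$$

*Proof:* We start from a periodic coloring, as in upper bounds on the chromatic number of the plane [14]. Choose an integer $P$ with $(P-1)/2>\max_{k\in\mathcal N}|k|$. Tile the plane with half-open squares of side $1/2$. Number the squares of one $P\times P$ array from $1$ to $P^2$, and extend periodically to a function $\chi$. Two points of the same color are at distance less than $1$ or at least $(P-1)/2$. Hence points at distance $|k|$, $k\in\mathcal N$, always have different colors.

Let $Z(\xi)=\chi(O\xi+U)$, where $O$ is a uniform rotation and $U$ is independent and uniform on $[0,P/2)^2$. The law of $Z$ is invariant under translations and rotations. Each $\Delta_k=Z(0)-Z(k)$ is a bounded nonzero integer, and its law is even by the half turn about $k/2$. For $a>0$, define
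$$G(a,t)=\sum_k\mathrm E\big[\phi_k(a\Delta_k+t)-\phi_k(a\Delta_k)\big],\qquad 
\Phi(a)=\sum_k\mathrm E\left[\frac{\phi_k(a\Delta_k)}{\Delta_k^2}\right].$$
The function $G$ is even in $t$.

Suppose that $G(a,t)\ge0$ for all $a>0$ and $0<t<\eta$. Let $\zeta\ge0$ be smooth with compact support in $(0,\infty)$. A change of variable gives
$$0\le\int\zeta(a)\frac{G(a,t)+G(a,-t)}{t^2}\,da
=\sum_k\mathrm E\int\phi_k(a\Delta_k)\frac{\zeta(a-t/\Delta_k)+\zeta(a+t/\Delta_k)-2\zeta(a)}{t^2}\,da.$$
Letting $t\to0$ yields $\int\Phi\zeta''\ge0$, so the continuous function $\Phi$ is convex. Since $\Phi(0+)=0$, the positive ratio $\Phi(a)/a$ is nondecreasing. This contradicts $\Phi(a)=o(a)$. We may therefore fix $a>0$ and $t\in(0,\eta)$ with $G(a,t)<0$.

Next we make the scene finitely dependent. Take a planar Poisson process of intensity $\nu$, and attach an independent copy $Z_p$ of $Z$ to each point $p$. Set $X(\xi)=aZ_p(\xi-p)$ if the point $p$ nearest to $\xi$ is within distance $1/\nu$, and set $X(\xi)=0$ otherwise. This field is bounded, isotropic, and independent beyond distance $2/\nu$.

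Rescaling lengths by $\sqrt\nu$ shows that $0$ and $k$ use the same Poisson point with probability tending to one as $\nu\to0$. Given this event, $X(0)-X(k)$ has the law of $a\Delta_k$. By boundedness, for a small enough $\nu$,
$$\sum_k\mathrm E\big[\phi_k(X(0)-X(k)+t)-\phi_k(X(0)-X(k))\big]<0. \tag{2}$$

For this scene, $J_{\rm pair}/R$ converges almost surely, uniformly on $\mathcal G$, to a continuous function $\mathcal L(t_1,\dots,t_{C-1})$. Lowering $g_1$ from its true value by $t$ stays within $\mathcal G$ and changes $\mathcal L$ by the left side of (2). Thus $\mathcal L(0)$ exceeds the minimum of $\mathcal L$, and the residual stripes of the minimizers cannot accumulate at zero. ■

Adding diagonal or more distant neighbors therefore does not help.

## III. New Estimator

### A. Crossed Criterion

Given a potential $\phi$, let
$$S(u)=\operatorname{sign}(u)\sqrt{\phi(u)}.$$
This function is continuous, odd, and strictly increasing. For $\phi_{\rm GM}$, it is $S(u)=u/\sqrt{s^2+u^2}$.

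Let $\mathcal R$ consist of all the rows $r<R$, or of the odd ones only, and put $n=|\mathcal R|$. The proposed estimator minimizes over $\mathcal G$ the *crossed criterion*
$$J(\boldsymbol g)=\sum_{r\in\mathcal R}\sum_{c=1}^{C-1}S(z_{r,c}-z_{r+1,c+1})\,S(z_{r+1,c}-z_{r,c+1})+\lambda\sum_cg_c^2. \tag{3}$$
When the two rows of a block coincide, its term equals $\phi(z_{r,c}-z_{r,c+1})$. Along-track edges, which are the features that imitate stripes, are thus treated as in [2].

Let $D_{r,c}=(x_{r,c}-x_{r+1,c+1},\ x_{r+1,c}-x_{r,c+1})$. For $d=(d_1,d_2)$, write
$$\psi_d(t)=S(d_1+t)\,S(d_2+t).$$
Then
$$J(\boldsymbol g)=n\sum_{c=1}^{C-1}\widehat K_c(t_c)+\lambda\|\boldsymbol g\|^2,\qquad \widehat K_c=\frac1n\sum_{r\in\mathcal R}\psi_{D_{r,c}}. \tag{4}$$

### B. Contrast Function

*Definition 3:* A finite measure on $\mathbb R^2$ is of *type Q* if it is invariant under $(d_1,d_2)\mapsto(d_2,-d_1)$. It is of *type U* if, conditionally on $v=(d_1-d_2)/2$, the variable $h=(d_1+d_2)/2$ has an even unimodal law. A nonzero measure is *admissible* if it is a sum $\mu^Q+\mu^U$ of measures of these two types, where $\mu^U=0$ unless $\log\phi$ is strictly concave on $(0,\infty)$.

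Label the pixels of a block cyclically, so that $D=(x_1-x_3,x_2-x_4)$. A quarter turn maps this pair to $(x_2-x_4,x_3-x_1)$. *The blocks of every isotropic scene are therefore of type Q.*

Type U is a conditional analog of the hypothesis of [2]. It includes every stationary Gaussian scene whose covariance is even in each coordinate, because $h$ and $v$ are then independent. Such a scene may be strongly anisotropic. For the four potentials of [2], $\phi'/\phi$ is strictly decreasing on $(0,\infty)$, so type U is allowed.

*Proposition 2:* Let $\phi$ be a potential and $\mu$ an admissible measure with $\int\phi(d_i+t)\,d\mu<\infty$ for all $t$ and $i=1,2$. Then $K(t)=\int\psi_d(t)\,d\mu$ is continuous, even, and strictly increasing on $[0,\infty)$. If $\mu$ is of type Q, then
$$K(t)=\int M(t,d_1)\,M(t,d_2)\,d\mu,\qquad M(t,u)=\frac{S(t+u)+S(t-u)}2. \tag{5}$$

*Proof:* For $|t|\le T$, we have $|\psi_d(t)|\le\sum_i[\phi(d_i+T)+\phi(d_i-T)]$, which gives continuity. It suffices to treat the two types separately.

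For type Q, average $\psi_d(t)$ over the four rotations of $d$. The four terms add up to
$$\begin{aligned}&S(t+d_1)S(t+d_2)+S(t+d_2)S(t-d_1)\\&\quad+S(t-d_1)S(t-d_2)+S(t-d_2)S(t+d_1)=4M(t,d_1)M(t,d_2).\end{aligned}$$
This proves (5). For every $u$, the function $M(\cdot,u)$ is odd and strictly increasing. A product of two such functions is even and strictly increasing on $[0,\infty)$.

For type U, write $\psi_d(t)=f_v(h+t)$, where $f_v(h)=S(h+|v|)S(h-|v|)$ is even. On $[|v|,\infty)$, both factors are nonnegative and strictly increasing. On $(-|v|,|v|)$, the function $-f_v(h)=S(|v|+h)S(|v|-h)$ is even and strictly log-concave, so it decreases strictly with $|h|$. Hence $f_v$ increases strictly with $|h|$.

By Khinchin's theorem [15], an even unimodal law is a mixture of uniform laws on intervals $[-a,a]$, $a\ge0$. For $a>0$, the average of $f_v(h+t)$ over this interval is even in $t$. Its derivative $[f_v(t+a)-f_v(t-a)]/(2a)$ is positive for $t>0$. The case $a=0$ is immediate, and integration over $a$ and $v$ ends the proof. ■

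For type Q, the only property used is that $S$ is odd and increasing. The law of the blocks may be discrete or multimodal, and no moment is needed when $\phi$ is bounded.

## IV. Convergence Properties

### A. Consistency

*Proposition 3:* Fix $C$, $\lambda$, and a potential $\phi$. Assume the following for each $c<C$:

a) the sequence $(D_{r,c})_{r\in\mathcal R}$ is stationary and ergodic;

b) its marginal law satisfies the assumptions of Proposition 2.

Then any minimizers of (3) over $\mathcal G$ satisfy $\max_c|t_c|\to0$ almost surely. If $\phi$ is bounded and $\lambda>0$, the same holds for minimizers over $\mathbb R^C$.

*Proof:* Almost surely, $\widehat K_c$ converges uniformly on $[-4b,4b]$ to the function $K_c$ of Proposition 2. Comparing a minimizer with $\widetilde{\boldsymbol g}$ gives
$$\sum_c\big[\widehat K_c(t_c)-\widehat K_c(0)\big]\le\lambda\|\widetilde{\boldsymbol g}\|^2/n.$$
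Hence the nonnegative terms $K_c(t_c)-K_c(0)$ tend to zero, which forces $t_c\to0$. If $\phi$ is bounded, every $\psi_d$ extends continuously to the compact interval $[-\infty,\infty]$, and the same argument applies there. ■

This result covers all the scenes built in Proposition 1.

### B. Finite Images and Stationary Points

Descent algorithms only find stationary points, and in practice $C$ is comparable to $R$. We now address both issues, and we also allow an arbitrary anisotropic component in the scene.

A point of $\mathcal G$ is *stationary* if $\partial J/\partial g_c\ge0$ whenever $g_c<b$, and $\partial J/\partial g_c\le0$ whenever $g_c>-b$. Every local minimizer is stationary.

*Proposition 4:* Let $\lambda>0$ and $0<\alpha<1$. Assume the following:

a) $S$ is bounded and of class $\mathcal C^3$, and $|\psi_d^{(j)}(t)|\le\Lambda$ for all $d$, $t$, and $j=1,2,3$.

b) For each $c$, the $n$ vectors $D_{r,c}$ can be partitioned into at most $m$ families of independent vectors.

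c) For each $c$, the average of their laws is $\mu_c^Q+\mu_c^U+\mu_c^E$, where $\mu_c^Q+\mu_c^U$ is admissible and $\mu_c^E$ is any nonnegative measure.

With $\omega(u)=\min_{|t|\le4b}S'(u+t)$, define
$$\kappa=\min_c\,2\!\int\omega(d_1)\omega(d_2)\,d\mu_c^Q,\qquad
\beta=\max_{c;\ j=1,2}\ \sup_{|t|\le4b}\left|\int\psi_d^{(j)}(t)\,d\mu_c^E\right|.$$
Suppose that $\kappa>0$, and set
$$\ell=\log\frac{4C\lceil4b\sqrt n\rceil}{\alpha},\qquad
\varepsilon=\beta+\Lambda\frac{2+\sqrt{2m\ell}}{\sqrt n},\qquad
\tau=\frac{2\varepsilon+4b\sqrt{\lambda\Lambda/n}}{\kappa}.$$
Then the following statements hold with probability at least $1-\alpha$:

1) Every stationary point of $J$ satisfies $\max_c|t_c|\le\tau$.

2) If $\varepsilon+\Lambda\tau\le\kappa$, then $J$ has exactly one stationary point, which is its global minimizer over $\mathcal G$.

No assumption is made on the dependence between different column pairs.

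*Proof:* Let $K_c=\int\psi_d\,d(\mu_c^Q+\mu_c^U)$. For $0\le t\le4b$, we have $\partial_tM(t,u)\ge\omega(u)$ because $S'$ is even, and thus $M(t,u)\ge t\,\omega(u)$. By Proposition 2, $K_c'$ is odd and the type U part contributes a nonnegative derivative for $t\ge0$. Consequently, (5) and assumption a) give
$$\kappa t\le K_c'(t)\le\Lambda t\quad(0\le t\le4b),\qquad K_c''(t)\ge\kappa-\Lambda|t|. \tag{6}$$

*Step 1: Sampling error.* We use Janson's form of Hoeffding's inequality [16, Th. 2.1]. If $n$ variables in $[-\Lambda,\Lambda]$ split into $m$ families of independent variables, their average deviates from its mean by $u$ or more with probability at most $2\exp(-nu^2/(2m\Lambda^2))$.

Choose $\lceil4b\sqrt n\rceil$ points such that every $t\in[-4b,4b]$ is within $n^{-1/2}$ of one of them. Apply the inequality to $\widehat K_c'$ and $\widehat K_c''$ at these points, with $u=\Lambda\sqrt{2m\ell/n}$. The centered functions are $2\Lambda$-Lipschitz, and the means differ from $K_c'$ and $K_c''$ by at most $\beta$. By a union bound, with probability at least $1-\alpha$,
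$$|\widehat K_c^{(j)}(t)-K_c^{(j)}(t)|\le\varepsilon\quad\text{for all }c,\ j=1,2,\ |t|\le4b. \tag{7}$$
The rest of the proof is deterministic and assumes (7).

*Step 2: A maximum principle along the array.* Consider a stationary point. Put $F_c=\widehat K_c'(t_c)$ for $1\le c<C$, $F_0=F_C=0$, and $\gamma=2\lambda b/n$. By (4),
$$\frac1n\frac{\partial J}{\partial g_c}=F_{c-1}-F_c+\frac{2\lambda g_c}n.$$
Since $e_c>0$ implies $g_c<b$, and $e_c<0$ implies $g_c>-b$, stationarity gives
$$e_c>0\ \Rightarrow\ F_{c-1}\ge F_c-\gamma,\qquad e_c<0\ \Rightarrow\ F_c\ge F_{c-1}-\gamma. \tag{8}$$
Moreover, (6) and (7) give
$$F_c>\varepsilon\ \Rightarrow\ 1\le c<C\ \text{ and }\ t_c\ge(F_c-\varepsilon)/\Lambda>0. \tag{9}$$

Suppose that $f=F_c-\varepsilon>0$ for some $c$. Then $e_c>e_{c+1}$, so $e_c>0$ or $e_{c+1}<0$. In the first case, we claim that every integer $j\ge0$ with $j\gamma<f$ satisfies
$$c-j\ge1,\qquad e_{c-j}>0,\qquad F_{c-j}\ge\varepsilon+f-j\gamma.$$
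This is true for $j=0$. If it holds for $j$ and $(j+1)\gamma<f$, then (8) gives the bound on $F_{c-j-1}$. Next, (9) shows that $c-j-1\ge1$ and $e_{c-j-1}>e_{c-j}>0$, which proves the claim.

The corresponding stripes $t_{c-j}$ telescope to a difference of two errors, which is at most $4b$. Hence, by (9),
$$4b\ge\frac1\Lambda\sum_{j\ge0}(f-j\gamma)_+\ge\frac{f^2}{2\gamma\Lambda},$$
that is, $f\le4b\sqrt{\lambda\Lambda/n}$. If $e_{c+1}<0$, the same induction runs toward the right, using the second implication in (8). The case $F_c<-\varepsilon$ follows by changing the signs of $e$, $t$, and $F$, which preserves (8) and (9). Therefore, for all $c$,
$$\kappa|t_c|\le|K_c'(t_c)|\le|F_c|+\varepsilon\le2\varepsilon+4b\sqrt{\lambda\Lambda/n}.$$
This is statement 1).

*Step 3: Uniqueness.* The convex set $\mathcal G_\tau=\{\boldsymbol g\in\mathcal G:\max_c|t_c|\le\tau\}$ contains all the stationary points. On this set, $\widehat K_c''(t_c)\ge\kappa-\Lambda\tau-\varepsilon\ge0$. Since $\lambda>0$, $J$ is strictly convex there. Each stationary point minimizes $J$ over $\mathcal G_\tau$, so there is at most one. A global minimizer exists by compactness, and it is stationary. ■

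Locating the stationary points and then using local convexity is the strategy of [8]. Here, identity (5) supplies the unimodality that is assumed there, and Step 2 makes the dependence on the number of unknowns logarithmic.

### C. Practical Considerations

The Geman–McClure potential satisfies a) for every $s>0$, and $\omega$ is positive. For a finitely dependent isotropic scene, we may thus take $\beta=0$, with $\kappa>0$ and $m$ independent of the image size. With probability at least $1-\alpha$,
$$\max_c|t_c|=O\!\left(\sqrt{\frac{\log(Cn/\alpha)}{n}}\right),$$
and the stationary point is unique once $n\ge n_0\log(C/\alpha)$. The constants depend only on $s$, $b$, $\lambda$, and the law of the scene.

Computation is then simple. The gradient of $J$ is Lipschitz with constant $4n\Lambda+2\lambda$. Consider the iteration
$$\boldsymbol g\leftarrow\Pi_{\mathcal G}\left(\boldsymbol g-\frac{\nabla J(\boldsymbol g)}{4n\Lambda+2\lambda}\right),$$
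where $\Pi_{\mathcal G}$ clips each coordinate to $[-b,b]$. All its limit points are stationary [17, Sec. 2.3]. Under statement 2), it therefore converges to the global minimizer from any initial point. One iteration costs $O(RC)$ operations, like one iteration of the algorithm of [2].

The measure $\mu_c^E$ describes features such as a road parallel to the track. In general, $\beta$ is at most $\Lambda$ times the largest mass of these measures. For $\phi_{\rm GM}$, $S'(u)$ and $S''(u)$ are $O(|u|^{-3})$. If $\mu_c^E$ is carried by blocks with $\min(|d_1|,|d_2|)\ge H$, it follows that $\beta=O(H^{-3})$, whatever its mass. Such edges may thus be mixed with an isotropic scene in any fixed proportion below one, even if they all have the same sign. They add $O(H^{-3})$ to the error bound, and uniqueness persists for large $H$ and $n$. With a convex potential, the influence of an edge never decreases with its height.

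Blocks with only one large diagonal difference keep a bounded influence. Discarding all large blocks is impossible for a continuous block potential $\Psi(d_1,d_2)$. Indeed, suppose that $\Psi$ is constant outside a bounded set. For any given $t$, the uniform law on a large centered disk is of type Q and gives $\mathrm E\Psi(d_1+t,d_2+t)=\mathrm E\Psi(d_1,d_2)$.

## V. Precision of the Estimate

It remains to see how much precision is lost on scenes for which the estimator of [2] is already consistent. Take $C=2$, $\lambda=0$, true gains inside the box, and disjoint blocks that are independent and identically distributed. Each block has a random level and a random scale $\sigma>0$. Given these, its four pixels are independent Gaussian variables with that level as mean and variance $\sigma^2/2$. The law of $\sigma$ is arbitrary, so quiet and textured areas may coexist.

Both the two diagonal differences and the two horizontal differences have the law of $\sigma(N_1,N_2)$, where $N_1,N_2$ are independent standard Gaussian variables. We compare the usual asymptotic variances of $\sqrt n\,t_1$, namely, the second moment of the score divided by the squared curvature of the contrast [18, Sec. 5.3].

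Let $U=\sigma N_1$, and let $\mathrm E_\sigma$ denote expectation given $\sigma$. The odd terms vanish, so the crossed and pairwise variances are
$$V_\times=\frac{\mathrm E B(\sigma)}{[\mathrm EA(\sigma)]^2},\qquad V_\phi=\frac{\mathrm EB_0(\sigma)}{[\mathrm EA_0(\sigma)]^2}, \tag{10}$$
where
$$A=2[\mathrm E_\sigma S'(U)]^2,\qquad B=2\,\mathrm E_\sigma[S'(U)^2]\,\mathrm E_\sigma[S(U)^2],$$
$$A_0=\mathrm E_\sigma\phi''(U),\qquad B_0=\tfrac12\mathrm E_\sigma[\phi'(U)^2].$$

*Proposition 5:* In this model, let $V_\times$ and $V_{\rm GM}$ be the crossed and pairwise variances for $\phi_{\rm GM}$ with the same threshold.

1) For every law of $\sigma$, $V_\times\le6V_{\rm GM}$. Over all such laws, the ratio $V_\times/V_{\rm GM}$ has supremum $6$ and infimum $0$.

2) Let $V_{\rm cvx}$ be the infimum of $V_\phi$ over the convex $\mathcal C^2$ potentials whose second derivative grows at most polynomially. The ratio $V_\times/V_{\rm cvx}$ can be made arbitrarily small with a two-point law of $\sigma$.

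*Proof:* By scaling, take $s=1$. For $\phi_{\rm GM}$ and every $\sigma>0$, Appendix I proves that
$$0<A_0\le\frac2{1+3\sigma^2}\le A,\qquad B\le6B_0,\qquad B\le\frac12. \tag{11}$$
The inequality in 1) follows from (10).

As $\sigma\to0$, $A$ and $A_0$ tend to $2$, while $B$ and $B_0$ are $O(\sigma^2)$. As $\sigma\to\infty$, we have $\sigma\mathrm E_\sigma f(U)\to(2\pi)^{-1/2}\int f$ for every integrable $f$. Together with $A_0=\mathrm E_\sigma[U\phi'(U)]/\sigma^2$, this gives $A\asymp\sigma^{-2}$, $A_0\asymp\sigma^{-3}$, $B\asymp\sigma^{-1}$, and
$$\frac B{B_0}\to\frac{\int(1+u^2)^{-3}\,du}{\int u^2(1+u^2)^{-4}\,du}=\frac{3\pi/8}{\pi/16}=6.$$
Let $L\to\infty$. If $\sigma$ equals $1/L$ or $L$ with equal probabilities, then $V_\times/V_{\rm GM}\to6$. If $\sigma=L$, this ratio is of order $L^{-2}$.

For 2), let $\sigma=1$ with probability $p$, and $\sigma=L>1$ otherwise. By (11),
$$\lim_{L\to\infty}V_\times=\frac{B(1)}{pA(1)^2}\le\frac2p.$$
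For a convex $\phi$, put $\rho^2=\mathrm E[\phi'(LN_1)^2]$, which is at least $\mathrm E[\phi'(N_1)^2]$. Gaussian integration by parts and the Cauchy–Schwarz inequality give $A_0(\sigma)\le\rho/\sigma$ for $\sigma\in\{1,L\}$. Since $\mathrm EB_0\ge(1-p)\rho^2/2$,
$$V_{\rm cvx}\ge\frac{1-p}{2(p+1/L)^2}.$$
Thus $\limsup_{L\to\infty}V_\times/V_{\rm cvx}\le4p/(1-p)$, and $p$ is arbitrary. ■

Statement 2) shows that the crossed criterion retains the ability of bounded potentials to exploit a small proportion of quiet blocks. The case $\sigma=L$ in 1) shows that it also suffers less than the pairwise criterion from a threshold chosen far too small.

## VI. Conclusion and Perspectives

Isotropy does not guarantee the consistency of any pairwise criterion with fixed sublinear potentials. Once the potential is split between the two diagonals of a block, invariance under a quarter turn makes the contrast unimodal. For the Geman–McClure potential, bounded gains, and finitely dependent isotropic scenes, spurious stationary points also disappear with high probability after a logarithmic number of rows. In the Gaussian block model, the price is at most a factor of six in variance.

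These results are theoretical. The constants in Proposition 4 have not been optimized, and the estimator has not been tested on flight data. Like the convergence result of [2], our bounds concern the ratios of adjacent gains and ignore quantization. Obliquely oriented textures are covered only through the term $\beta$. An extension of identity (5) that yields a unimodal contrast for the affine detectors of [3] remains to be found.

## Appendix I

We prove (11) for a fixed $\sigma$, with $s=1$. Put $w=(1+U^2)^{-1}$ and
$$w_k=\mathrm E[w^k],\qquad q_k=w_k-w_{k+1}=\mathrm E[U^2w^{k+1}].$$
Applying $\mathrm E[Uf(U)]=\sigma^2\mathrm Ef'(U)$ to $f(U)=Uw^k$ gives
$$w_k=q_{k-1}/\sigma^2+2kq_k,\qquad k\ge1. \tag{12}$$

### A. Curvatures

Since $\phi'(U)=2Uw^2$, we have $A_0=2q_1/\sigma^2>0$. By (12) with $k=2$,
$$(1+3\sigma^2)\frac{A_0}2=w_2-4q_2+3q_1=\mathrm E[4w^3-6w^2+3w]=\frac{1+\mathrm E[(2w-1)^3]}2\le1.$$
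On the other hand, $\mathrm ES'(U)=\mathrm E[U^2(1+U^2)^{-1/2}]/\sigma^2$. Under the probability weight $U^2/\sigma^2$, the mean of $U^2$ is $3\sigma^2$. Jensen's inequality gives $\mathrm ES'(U)\ge(1+3\sigma^2)^{-1/2}$, and hence $A\ge2/(1+3\sigma^2)$.

### B. Score Variances

From $S(U)^2=1-w$ and $S'(U)^2=w^3$, we obtain $B=2w_3q_0$ and $B_0=2q_3$. In particular, $B\le2w_1(1-w_1)\le1/2$.

Integration by parts with $f(U)=U^3w^3$ gives
$$3(2q_3-q_2)=\mathrm E[U^4w^3]/\sigma^2\ge0.$$
Also, (12) with $k=1$ gives $q_0/\sigma^2\le w_1$. Using (12) with $k=3$ and the identity $w_1+q_0=1$, we conclude that
$$w_3q_0=\frac{q_2q_0}{\sigma^2}+6q_3q_0\le2q_3w_1+6q_3q_0\le6q_3.$$
This is $B\le6B_0$. ■
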